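# Sharp Delay Exponents and the Limits of Fair Valuation for Asynchronous Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous vertical federated learning, clients that hold different features update a joint model at their own pace. The vertical federated Shapley value (VerFedSV) pays them for the loss they remove and is meant to encourage frequent updates. We determine how much harm such extra updates can do. Suppose that the loss has condition number $\kappa$ and that every client is active in each epoch of at most $B$ rounds. The standard analysis halves the excess loss in $O(B)$ epochs for fixed $\kappa$. We prove that the worst-case exponent of $B$ lies strictly between $0$ and $1$ for every $\kappa>1$. For each $\beta\in(0,1)$, we identify the exact condition number at which $O(B^\beta)$ epochs stop being sufficient, through an extremal problem for two functions of one real variable. The exponent is $1-4/(\pi\sqrt\kappa)+O(\kappa^{-3/4})$ for large $\kappa$ and $\Theta(\kappa-1)$ near $1$. These results apply to essentially cyclic block coordinate descent in general. We also show that the order of updates alone can overturn any per-round valuation. Even with almost orthogonal features, clients that hold 99% of the retraining Shapley value and update most often can receive at most 1% of it.

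## 1 Introduction

Different organizations often hold different attributes of the same individuals. Vertical federated learning (VFL) lets them train one model by exchanging embeddings in place of raw features (Yang et al., 2019). Their computing power varies, so asynchronous algorithms let fast clients proceed without waiting for slow ones (Chen et al., 2020).

Clients also expect to be paid. The Shapley value (Shapley, 1953) gives a principled division, but it is defined through retraining on every coalition. Fan et al. (2024) proposed VerFedSV, which divides the decrease in loss between successive time stamps of a single run. They argued that it rewards computation as well as data, and proved that of two clients with identical data, the one that communicates more earns more in expectation.

Such an incentive raises two questions. Can extra updates delay training, and by how much? Do the payments still reflect the value of the data when the order of updates is uncontrolled?

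The first question concerns block coordinate descent with an arbitrary order and bounded waiting times. The usual proof bounds the movement of the model during $B$ rounds by the Cauchy–Schwarz inequality, which costs a factor $B$. We show that this factor is never sharp at a fixed condition number, and we find what replaces it. The construction behind the matching lower bound also answers the second question.

We prove the following results.

- For every $\beta\in(0,1)$, we find the critical condition number for convergence in $O(B^\beta)$ epochs (Theorem 1). The upper bound covers all smooth strongly convex losses in all dimensions. The lower bound uses least squares with $O(\log B)$ clients.
- We bound the threshold explicitly (Theorem 2). This gives the delay exponent with its sharp leading constant for large $\kappa$ (Corollary 1).
- We show that a reserve price on VerFedSV payments removes the dependence on $B$ (Proposition 2).
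- We show that a schedule can redirect almost all payments, even when $\kappa$ is arbitrarily close to $1$ (Theorem 3).

## 2 Related work

Wang et al. (2020) introduced per-round Shapley values for horizontal federated learning, and Fan et al. (2024) developed the vertical version. Fan et al. observed that duplicated clients can collect extra rewards, and Burnat and Davidson (2026) study such identity manipulation in general. In our examples, identities and updates are honest and only the schedule is adversarial.

Linear convergence of almost cyclic coordinate descent goes back to Luo and Tseng (1992). Hong et al. (2017) give complexity bounds for essentially cyclic orders. For products of orthogonal projections, Gaitonde and Mossel (2024) bound the contraction in terms of the first appearance of each projection, which is linear in $B$ in the worst case. Their bound is sharp when only the spectral gap of the averaged projection is fixed. For quadratics with no repeated updates in an epoch, Oswald (1994) obtained a factor $\log^2M$ for $M$ coordinates and showed that logarithmic growth is necessary; see also Oswald and Zhou (2017). The lower bounds of Sun and Ye (2021) for cyclic orders use condition numbers that grow with $M$. To our knowledge, no earlier bound for arbitrary orders at fixed $\kappa$ is both sublinear in $B$ and independent of the number of blocks.

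Several earlier ideas enter our proofs. Comparing displacement with dissipated energy is due to Sakai (1995). Moving a vector through many nearly lossless projections is central to Kopecká and Müller (2014). Our nested clocks resemble the folding construction of Ben-Tal and Nemirovski (2001), and our tracking estimate is a relative of the quantum union bound (Gao, 2015). Testing a trajectory against a quadratic form follows Lessard et al. (2016), and fitting a loss to a prescribed trajectory follows Taylor et al. (2017). The gain in exponent is analogous to the regularity theorem of Meyers (1963), and Lemma 1 is an elementary form of an estimate of Dorronsoro (1985).

## 3 Asynchronous vertical federated learning

Client $m\in[M]$ holds features $x_i^{(m)}$ of $N$ samples and a parameter block $\theta_m$. The server holds the labels $y_i$. The training loss is
$$F(\theta)=\frac1N\sum_{i=1}^N f\Big(\sum_{m=1}^M\langle\theta_m,x_i^{(m)}\rangle;\,y_i\Big).$$
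We assume that $F$ is $\mu$-strongly convex and $L$-smooth, with minimum $F^*$ and $\kappa=L/\mu>1$. Our upper bounds use no other property of $F$. After multiplying $F$ by a constant, we have
$$L=\sqrt\kappa,\qquad \mu=1/\sqrt\kappa,\qquad\text{and we set}\qquad \lambda=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Definition 1.** In *round* $t$, a set $S_t$ of clients is active and only their blocks may change. The decrease $P_t=F(\theta^{t-1})-F(\theta^t)$ must satisfy
$$P_t\ge\max\Big\{\frac\mu2\|\theta^t-\theta^{t-1}\|^2,\ \frac1{2L}\|\nabla_{S_t}F(\theta^{t-1})\|^2\Big\}.\tag{1}$$
An *epoch* is a run of consecutive rounds in which every client is active at least once. Let $E(\kappa,B)$ be the largest number of epochs needed to halve $F-F^*$, over all $M$, all such losses, and all runs made of epochs with at most $B$ rounds.

Condition (1) holds for a gradient step of size $1/L$ on the active blocks, and for exact minimization over them. We call these the two *standard updates*. In this model the active clients see current full-batch gradients, so asynchrony enters only through the order of updates.

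With a time stamp after every round, VerFedSV divides $P_t$ by the Shapley value of the game
$$U_t(S)=F(\theta^{t-1})-F\big(\theta^t_S,\theta^{t-1}_{[M]\setminus S}\big).$$
We sum these payments over rounds, omitting the normalization by the number of time stamps. We use only two properties: inactive clients receive nothing, and the payments of round $t$ sum to $P_t$. Any rule with these properties is called a *per-round valuation*.

## 4 The delay exponent

When little is being paid, a client is in one of two states. Either it is idle and its parameter is constant, or it is active and its gradient is almost zero. The following definition idealizes this behavior for one coordinate.

A *path* is a Lipschitz function on $\mathbb R$, with values in a Euclidean space, that is constant near $-\infty$ and constant near $+\infty$. For $\beta\in(0,1)$, let
$$[w]_\beta^2=\int_0^\infty\!\!\int_{\mathbb R}\frac{\|w(x+r)-w(x)\|^2}{r^{2+\beta}}\,dx\,dr .$$
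This is finite for every path.

**Definition 2.** A *hold pair* consists of two real paths $u,v$ that are affine on each interval $[k,k+1]$, $k\in\mathbb Z$, such that $v\equiv0$ on each such interval on which $u$ is not constant. Define
$$\rho(\beta)=\inf\frac{[u-v]_\beta}{[u+v]_\beta},$$
where the infimum is over nonconstant hold pairs.

The function $\rho$ involves no loss, data or clients. It nevertheless determines the worst-case rate.

**Theorem 1 (Sharp threshold).** Let $\beta\in(0,1)$ and $\kappa>1$.

(a) If $\lambda<\rho(\beta)$, every epoch of at most $B$ rounds multiplies $F-F^*$ by at most $1-1/(CB^\beta)$, where $C$ depends only on $\kappa$ and $\beta$. Hence $E(\kappa,B)=O(B^\beta)$.

(b) If $\lambda>\rho(\beta)$, then $E(\kappa,B)/B^\beta\to\infty$ as $B\to\infty$. For either standard update, this is witnessed by least-squares problems with $O(\log B)$ clients, one feature per client, and a periodic schedule with one active client per round.

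The critical condition number for the exponent $\beta$ is therefore $\big((1+\rho(\beta))/(1-\rho(\beta))\big)^2$.

**Theorem 2 (Size of the threshold).** There are absolute constants $c,C>0$ such that, for all $\beta\in(0,1)$,
$$\max\Big\{c\beta,\ 1-\frac\pi2(1-\beta)-C(1-\beta)^{3/2}\Big\}\le\rho(\beta)\le\tan\frac{\pi\beta}4 .$$

**Corollary 1 (Delay exponent).** Let $\beta_-(\kappa)$ and $\beta_+(\kappa)$ be the lower and upper limits of $\log E(\kappa,B)/\log B$ as $B\to\infty$. They agree for all but countably many $\kappa$. For every $\kappa>1$,
$$0<\frac4\pi\arctan\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\beta_-(\kappa)\le\beta_+(\kappa)<1 .$$
Moreover,
$$\beta_\pm(\kappa)=1-\frac4{\pi\sqrt\kappa}+O(\kappa^{-3/4})\quad(\kappa\to\infty),\qquad\beta_\pm(\kappa)=\Theta(\kappa-1)\quad(\kappa\to1).$$

All proofs are in Appendix A. The next two sections state the main steps.

## 5 Progress under arbitrary schedules

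Let $g$ denote the gradient along a run. Smoothness and strong convexity force $[\theta-g]_\beta\le\lambda[\theta+g]_\beta$. The hold condition forces the opposite inequality with $\rho(\beta)$ in place of $\lambda$, up to an error controlled by the payments. If $\lambda<\rho(\beta)$, this error must account for the whole movement of the model.

**Proposition 1 (Movement bound).** Suppose that $\lambda<\rho(\beta)$. Let $S_1,\dots,S_B$ cover $[M]$, and let $\theta^0,\dots,\theta^B$ be any sequence in which step $t$ changes only the blocks in $S_t$. Then
$$\|\nabla F(\theta^0)\|^2\le C B^\beta\sum_{t=1}^B\Big(\|\theta^t-\theta^{t-1}\|^2+\|\nabla_{S_t}F(\theta^{t-1})\|^2\Big),$$
where $C$ depends only on $\kappa$ and $\beta$.

**Reserve price.** The server can compute the payment for a proposed update from the uploaded embeddings. Suppose that clients propose updates satisfying (1), one at a time. The server keeps a price $p$ and rejects every proposal that would earn less than $p$. An epoch ends once every client has made a proposal. If the epoch paid less than $Mp$ in total, the server halves $p$.

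**Proposition 2 (Delay-free guarantee).** Suppose that $\lambda<\rho(\beta)$ and that the initial price satisfies $p_0\ge F(\theta^0)-F^*$. For $0<\epsilon\le p_0$, the reserve rule reaches $F-F^*\le\epsilon$ within $O\big(M^\beta\log(2Mp_0/\epsilon)\big)$ epochs, whatever their lengths. The implied constant depends only on $\kappa$ and $\beta$.

Fast clients can thus keep working for as long as their updates are worth the price.

## 6 Construction of slow schedules

We first prescribe the parameter and gradient of every client over time. We then find a quadratic loss that produces them.

A *track* of length $n$ is the restriction of a hold pair $(u,v)$ to $[0,n]$. We may assume that $v$ vanishes at some integer in $[0,n]$. Otherwise $u$ is constant there, and we subtract $v(0)$ from $v$, which changes no increment.

For $z=(z_0,\dots,z_{n-1})\in\mathbb R^n$ and a function $w$, write
$$z(w)=\sum_{t=0}^{n-1}z_t\big(w(t+1)-w(t)\big).$$
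For a finite family $\mathcal F$ of pairs, let
$$Q_{\mathcal F}(z)=\sum_{(u,v)\in\mathcal F}\big(\lambda^2z(u+v)^2-z(u-v)^2\big).$$
We call $\mathcal F$ *balanced* if $\sum_{(u,v)\in\mathcal F}z(u)z'(v)$ is symmetric in $z,z'$. Let $\chi(t)=\operatorname{dist}(t,2\mathbb Z)$ be the triangle wave, and let $\mathrm{id}(t)=t$.

**Definition 3.** A *relay* of length $n$ and gain $G\ge0$ is a finite balanced family of tracks of length $n$ such that
$$Q_{\mathcal F}(z)\ge (G/n)^2z(\mathrm{id})^2-z(\chi)^2\qquad\text{for all }z\in\mathbb R^n .$$

A relay turns $n$ sweeps of amplitude $1$ into one sweep of amplitude $G$. The small sweeps cost order $n$ in loss, while the large one is associated with an excess loss of order $G^2$. Training therefore slows down when $G^2>n$.

**Example.** Take $n=2$ and $w(t)=(t-1)/\sqrt2$. The two tracks $(\max(w,0),\min(w,0))$ and $(\min(w,0),\max(w,0))$ form a relay with $G=2\lambda$. This gives $G^2>n$ once $\kappa\ge34$. The next result gives the optimal gain for every $\kappa$.

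**Proposition 3 (Amplification).** If $\lambda>\rho(\beta)$, there is $c>0$ such that every length $n\ge2$ admits a relay with $G^2\ge cn^{1+\beta}$.

**Stacking relays.** Take relays with lengths $n_1,\dots,n_J$ and gains $G_1,\dots,G_J$. Put $n_*=n_1\cdots n_J$ and $\alpha_j=G_1\cdots G_{j-1}$. For $\tau\in[0,n_*]$, define clocks
$$t_J=n_J\tau/n_*,\qquad t_j=n_j\,\chi(t_{j+1})\quad(j<J).$$
For every track $(u,v)$ of relay $j$, create a client with parameter $\alpha_ju(t_j)$ and gradient $\alpha_jv(t_j)$. Add one more client, the *driver*, whose parameter and gradient both equal $\chi(t_1)/(2\lambda)$. Let $\bar\theta(\tau)$ and $\bar g(\tau)$ collect these prescribed values.

A walk $\tau_0,\tau_1,\dots$ on $\{0,\dots,n_*\}$ with steps in $\{-1,0,1\}$ defines a schedule. For a nonzero step from $\tau_i$, activate the driver and all other clients with $\bar g_m(\tau_i)=0$, one at a time. For a zero step, activate any one client with $\bar g_m(\tau_i)=0$.

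**Proposition 4 (Realization).** There is a least-squares loss $F$ with Hessian eigenvalues in $[\mu,L]$ such that $\nabla F(\bar\theta(\tau))=\bar g(\tau)$ for all $\tau$. For a constant $C$ depending only on $\kappa$:

(i) $\|\bar g(n_*)-\bar g(0)\|\ge\alpha_{J+1}/C$.

(ii) Run either standard update from $\bar\theta(\tau_0)$ under the schedule of a walk. If its first $i$ steps take $t$ rounds, then $\|\theta^t-\bar\theta(\tau_i)\|^2\le Ct$.

## 7 Consequences for contribution valuation

Suppose that training starts at $0$. The retraining utility is
$$U(S)=F(0)-\min\{F(\theta):\theta_m=0\text{ for }m\notin S\},$$
and the total value is $V=U([M])$. When $\kappa$ is close to $1$, the features are almost orthogonal, which is the most favorable case for valuation. Even then, the schedule can decide who is paid.

**Theorem 3 (More work can lead to almost no reward).** For every $\epsilon\in(0,1)$ and either standard update, there are a least-squares problem with $\kappa\le1+\epsilon$, a set $R$ of clients, and a finite schedule such that:

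1. the retraining Shapley values of the clients in $R$ sum to at least $(1-\epsilon)V$;
2. each client in $R$ is active at least $1/\epsilon$ times as often as any client outside $R$;
3. the run ends with $F-F^*\le\epsilon V$;
4. every per-round valuation, including VerFedSV, pays $R$ at most $\epsilon V$ in total.

The clients in $R$ do move their parameters, but only at moments when moving earns almost nothing. Meanwhile, the error passes to other clients, who are then paid for removing it.

## 8 Conclusion and insights

At a fixed condition number, the worst-case cost of an uncontrolled update order is a fractional power of the delay. Its exponent is governed by a one-dimensional extremal problem, and least squares is already the hardest case. The same mechanism shows that fairness within each round does not ensure fairness with respect to retraining.

Our characterization of the threshold is exact, but our evaluation of it is only asymptotic. We conjecture that $\rho(\beta)=\tan(\pi\beta/4)$ for all $\beta$, and we have not proved this. It would give $1-\beta_\pm(\kappa)=\frac4\pi\arctan\kappa^{-1/2}$, which is also the sharp Hölder exponent of Piccinini and Spagnolo (1972) for isotropic elliptic equations in the plane. Extending the upper bound to stale or mini-batch gradients is another open direction. Finally, our schedules are worst cases, and we do not claim that self-interested clients would choose them.

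## References

- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- F. Burnat and B. Davidson. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663, 2026.
- T. Chen, X. Jin, Y. Sun, and W. Yin. VAFL: a method of vertical asynchronous federated learning. arXiv:2007.06081, 2020.
- C. Davis, W. Kahan, and H. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM J. Numer. Anal.*, 1982.
- J. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, 1985.
- Z. Fan, H. Fang, X. Wang, Z. Zhou, J. Pei, M. Friedlander, and Y. Zhang. Fair and efficient contribution valuation for vertical federated learning. *ICLR*, 2024. arXiv:2201.02658.
- J. Gaitonde and E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136, 2024.
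- J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.
- M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Math. Program.*, 2017.
- E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 2014.
- M. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. *Mat. Sbornik*, 1947.
- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.*, 1992.
- N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 1963.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
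- P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 1994.
- P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 2017.
- G. Owen. Multilinear extensions of games. *Management Sci.*, 1972.
- L. Piccinini and S. Spagnolo. On the Hölder continuity of solutions of second order elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa*, 1972.
- M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.*, 1995.
- L. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.
- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.
- A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
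- T. Wang, J. Rausch, C. Zhang, R. Jia, and D. Song. A principled approach to data valuation for federated learning. In *Federated Learning: Privacy and Incentive*, 2020.
- Q. Yang, Y. Liu, T. Chen, and Y. Tong. Federated machine learning: concept and applications. *ACM Trans. Intell. Syst. Technol.*, 2019.

## A Proofs of Theoretical Results

We drop the subscript of $[\cdot]_\beta$. For $I=[x,x+r]$, write $\Delta_Iw=w(x+r)-w(x)$ and $d\nu(I)=r^{-2-\beta}dx\,dr$. Let $[u,v]=\int\Delta_Iu\,\Delta_Iv\,d\nu$ be the associated inner product. Constants $c,C>0$ may change from line to line.

Plancherel's theorem gives
$$[w]^2=c_\beta\int_{\mathbb R}\|\widehat{w'}(\xi)\|^2|\xi|^{\beta-1}d\xi.\tag{2}$$
We have $\Delta_Iw=\int w'\mathbf 1_I$ and $\int|\widehat{\mathbf 1_I}|^2|\xi|^{1-\beta}d\xi=C_\beta|I|^\beta$. The Cauchy–Schwarz inequality therefore yields
$$\|\Delta_Iw\|^2\le C_\beta|I|^\beta[w]^2.\tag{3}$$
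Splitting the defining integral at $r=1$ shows that a compactly supported path satisfies
$$[w]^2\le C_\beta\big(\|w\|_{L^2}^2+\|w'\|_{L^2}^2\big).\tag{4}$$
None of these constants depends on the dimension.

### A.1 Proof of Proposition 1: Movement bound

Let $W$ denote the sum in the statement. Interpolate $\theta^0,\dots,\theta^B$ linearly, extend by constants outside $[0,B]$, and put $g(x)=\nabla F(\theta(x))$.

Between any two points, a $\mu$-strongly convex and $L$-smooth function satisfies
$$(\mu+L)\langle\Delta\theta,\Delta g\rangle\ge\mu L\|\Delta\theta\|^2+\|\Delta g\|^2$$
(Nesterov, 2004, Theorem 2.1.12). Since $\mu L=1$ and $\lambda^2=(\mu+L-2)/(\mu+L+2)$, this gives $\|\Delta\theta-\Delta g\|\le\lambda\|\Delta\theta+\Delta g\|$. It also gives $\langle\Delta\theta,\Delta g\rangle\ge0$. Hence
$$[\theta-g]\le\lambda[\theta+g],\qquad[g]\le[\theta+g].\tag{5}$$

For integer $t$, let $\tilde g_m(t)=0$ if $m$ is active in round $t$ or $t+1$, and let $\tilde g_m(t)=g_m(t)$ otherwise. Interpolate linearly. Each scalar coordinate of $(\theta,\tilde g)$ is a hold pair. Summing squares over coordinates gives
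$$\rho(\beta)[\theta+\tilde g]\le[\theta-\tilde g].\tag{6}$$

We next bound $e=g-\tilde g$, which is supported in $[-1,B+1]$. Let $g^\circ$ be the linear interpolant of $g$ at the integers. On $[t-1,t]$, both $g-g^\circ$ and its derivative have norm at most $2L\|\theta^t-\theta^{t-1}\|$. The function $g^\circ-\tilde g$ is piecewise linear, and the squared norms of its values at the integers sum to at most
$$\sum_t\big(\|g_{S_t}(t-1)\|^2+\|g_{S_t}(t)\|^2\big)\le(3+2L^2)W.$$
By (4), $[e]^2\le CW$.

Combining (5) and (6), we obtain
$$\rho(\beta)\big([\theta+g]-[e]\big)\le\lambda[\theta+g]+[e].$$
Because $\lambda<\rho(\beta)$, it follows that $[g]^2\le[\theta+g]^2\le CW$.

Finally, choose for each $m$ a round $t_m$ in which it is active. Applying (3) to each block separately gives
$$\|g(0)\|^2\le2\sum_m\|g_m(t_m-1)\|^2+2C_\beta B^\beta\sum_m[g_m]^2\le CB^\beta W.\qquad\blacksquare$$

### A.2 Proof of Proposition 2: Delay-free guarantee

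Consider an epoch after which the price $p$ is halved. It contains fewer than $M$ accepted updates. Keep these, together with one rejected proposal of each client that has no accepted update. Treat a rejected proposal as an active round without movement. This gives at most $2M$ rounds that cover $[M]$.

By (1), each rejected proposal has $\|\nabla_mF\|^2\le2Lp$, and the accepted ones contribute at most $4LMp$ to the sum in Proposition 1. That proposition and the inequality $F-F^*\le\|\nabla F\|^2/(2\mu)$ give $F-F^*\le CM^{1+\beta}p$.

At the new price $p/2$, every epoch that does not end in a halving lowers the loss by at least $Mp/2$. So there are at most $2CM^\beta$ such epochs. At the initial price there is at most one. After $O(\log(2Mp_0/\epsilon))$ halvings, the excess loss is at most $\epsilon$. $\blacksquare$

### A.3 Proof of Proposition 3: Amplification

Put $z_{-1}=z_n=0$, $\hat z(\xi)=\sum_tz_te^{it\xi}$ and $s(\xi)=2|\sin(\xi/2)|$. Define the positive definite form
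$$D(z)=\sum_{t=0}^n(z_{t-1}-z_t)^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat z|^2s^2\,d\xi .$$

**Twin tracks.** Let $w$ be affine on unit intervals, with $w(t)w(t+1)\ge0$ at the integers. Put $w_+=\max(w,0)$ and $w_-=\min(w,0)$. The *twins* $(w_+,w_-)$ and $(w_-,w_+)$ are tracks. They form a balanced family with
$$Q(z)=2\lambda^2z(w)^2-2z(|w|)^2.\tag{7}$$

For each $\sigma\in\{\pm1\}^{n+1}$, take the twins of the two functions whose values at the integers are $a\sigma_t\chi(t)$ and $a\sigma_t(1-\chi(t))$, where $a^2=2^{-n-3}$. Call this family $\mathcal H_n$. We have $z(w)=\sum_{t=0}^nw(t)(z_{t-1}-z_t)$, and the cross terms in $z(w)^2$ cancel when summed over $\sigma$. Also $z(|w|)=\pm a\,z(\chi)$. Thus
$$Q_{\mathcal H_n}(z)=\frac{\lambda^2}2D(z)-z(\chi)^2.\tag{8}$$
It remains to find a finite balanced family with
$$Q(z)\ge cn^{\beta-1}z(\mathrm{id})^2-\frac{\lambda^2}2D(z),\tag{9}$$
since its union with $\mathcal H_n$ is then the required relay.

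**Translates and dilates.** Choose a hold pair with $[u-v]<\lambda[u+v]$, and set
$$q=\lambda^2|\widehat{(u+v)'}|^2-|\widehat{(u-v)'}|^2 .$$
The derivatives are compactly supported step functions. So $q$ is even, continuous and $O((1+|\xi|)^{-2})$. By (2), $\int_0^\infty y^{\beta-1}q(y)\,dy>0$.

Let $\delta>0$. For each integer $r\ge1$, let $\mathcal F_r$ consist of the tracks
$$t\mapsto\delta\,r^{(\beta-1)/2}\,(u,v)\big(\pm(t-k)/r\big),\qquad k\in\mathbb Z,$$
with both signs. We discard those that are constant on $[0,n]$, which leaves finitely many. Summing over $k$ makes the bilinear form $\sum z(u)z'(v)$ Toeplitz, and changing the sign transposes it. Hence $\mathcal F_r$ is balanced.

If $w$ is affine on unit intervals, the Fourier series of its increments has modulus $|\widehat{w'}(\xi)|\,|\xi|/s(\xi)$. Dilating $w$ by $r$ replaces $\widehat{w'}(\xi)$ by $\widehat{w'}(r\xi)$. Parseval's identity therefore gives
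$$\sum_{r\ge1}Q_{\mathcal F_r}(z)=\frac{\delta^2}\pi\int_{-\pi}^\pi|\hat z(\xi)|^2\,\psi(\xi)\,d\xi,\qquad \psi(\xi)=\frac{\xi^2}{s(\xi)^2}\sum_{r\ge1}r^{\beta-1}q(r\xi).$$
The series of absolute values is $O(|\xi|^{-\beta})$, which justifies exchanging the sum and the integral.

By convergence of Riemann sums, $|\xi|^\beta\psi(\xi)\to\int_0^\infty y^{\beta-1}q(y)\,dy>0$ as $\xi\to0$. Away from $0$, the function $\psi$ is bounded. So there are $c_1,C_1>0$, independent of $n$, such that
$$\psi(\xi)\ge c_1|\xi|^{-\beta}-C_1s(\xi)^2\qquad(0<|\xi|\le\pi).$$
Since $|\sum_{t<n}e^{it\xi}|\le\min(n,\pi/|\xi|)$, the Cauchy–Schwarz inequality gives
$$z(\mathrm{id})^2=\Big(\sum_tz_t\Big)^2\le Cn^{1-\beta}\int_{-\pi}^\pi|\hat z|^2|\xi|^{-\beta}d\xi .$$
With $\delta^2=\lambda^2/(8C_1)$, we conclude that
$$\sum_{r\ge1}Q_{\mathcal F_r}(z)\ge cn^{\beta-1}z(\mathrm{id})^2-\frac{\lambda^2}4D(z).$$
The left side is a convergent series of quadratic forms on $\mathbb R^n$, and $D$ is positive definite. A sufficiently long partial sum therefore satisfies (9). $\blacksquare$

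### A.4 Proof of Proposition 4: Realization

**The clocks.** By downward induction on $j$, the clock $t_j$ runs affinely through one integer unit interval while $\tau$ runs between consecutive multiples of $n_1\cdots n_{j-1}$. It also takes every integer value in $[0,n_j]$ at some integer $\tau$. Consequently, every client other than the driver follows a track of length $n_*$, and its gradient vanishes at some integer time.

**The quadratic form.** Fix $z\in\mathbb R^{n_*}$. On functions that are affine on unit intervals, the functional $w\mapsto z(w\circ t_j)$ vanishes on constants. It is therefore of the form $z^{(j)}(w)$, with $z^{(j)}\in\mathbb R^{n_j}$ linear in $z$. Hence the clients of relay $j$ form a balanced family whose form $Q$ is at least
$$\alpha_{j+1}^2\,z(t_j/n_j)^2-\alpha_j^2\,z(\chi\circ t_j)^2 .$$
The driver is balanced on its own and contributes $z(\chi\circ t_1)^2$. Since $t_j/n_j=\chi\circ t_{j+1}$ for $j<J$, the sum telescopes:
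$$\lambda^2\|z(\bar\theta+\bar g)\|^2-\|z(\bar\theta-\bar g)\|^2\ge\alpha_{J+1}^2\,z(t_J/n_J)^2\ge0.\tag{10}$$

**The loss.** By (10), the map $\Gamma_0:z(\bar\theta+\bar g)\mapsto z(\bar\theta-\bar g)$ is well defined on a subspace of $\mathbb R^M$ and has norm at most $\lambda$. By balance,
$$\langle z(\bar\theta-\bar g),z'(\bar\theta+\bar g)\rangle=\langle z(\bar\theta),z'(\bar\theta)\rangle-\langle z(\bar g),z'(\bar g)\rangle,$$
so $\Gamma_0$ is symmetric on its domain.

We use Krein's extension theorem (Krein, 1947; see also Davis et al., 1982). It states that a symmetric linear map from a subspace of a Euclidean space into the whole space extends to a symmetric matrix of the same norm. Let $\Gamma$ be such an extension and put $H=(I+\Gamma)^{-1}(I-\Gamma)$. The eigenvalues of $H$ lie in
$$\Big[\frac{1-\lambda}{1+\lambda},\frac{1+\lambda}{1-\lambda}\Big]=[\mu,L],$$
and all increments satisfy $\Delta\bar g=H\Delta\bar\theta$.

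Set $\theta^*=\bar\theta(0)-H^{-1}\bar g(0)$ and $F(\theta)=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$. Then $\nabla F(\bar\theta)=\bar g$. This is the loss $f(h;y)=\frac12(h-y)^2$ on $M$ samples, with feature matrix $X=\sqrt M H^{1/2}$ and labels $X\theta^*$. Translating $\theta$ changes only the labels, so any starting point can be moved to $0$.

**Part (i).** Take $z=(1,\dots,1)$ in (10). The increments over $[0,n_*]$ satisfy $\alpha_{J+1}\le\|\Delta\bar\theta+\Delta\bar g\|\le(1+1/\mu)\|\Delta\bar g\|$.

**Part (ii).** On a unit interval, each track has $\Delta u\,\Delta v=0$. Taking $z$ to be a standard basis vector in (10) gives
$$(1-\lambda^2)\sum_{m\ne\mathrm{driver}}\big((\Delta\bar\theta_m)^2+(\Delta\bar g_m)^2\big)\le1 .$$
Thus $\|\bar\theta(\tau+1)-\bar\theta(\tau)\|\le C$ for integer $\tau$.

Define a reference point $\zeta$ that starts at $\bar\theta(\tau_0)$. When $m$ is activated during the step from $\tau_i$ to $\tau_{i+1}$, set $\zeta_m=\bar\theta_m(\tau_{i+1})$. By the hold condition, every coordinate that has to move is activated. So $\zeta=\bar\theta(\tau_{i+1})$ when the step ends. Before each activation, $\zeta$ is within distance $C$ of $\bar\theta(\tau_i)$ and $|\bar g_m(\tau_i)|\le1/(2\lambda)$. Hence both $|\partial_mF(\zeta)|$ and the change $|\Delta\zeta_m|$ are at most $C$.

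Both standard updates have the form $\theta\leftarrow\theta-\omega H_{mm}^{-1}\partial_mF(\theta)e_m$ with $\omega\in[1/\kappa,1]$. Let $\Pi$ be the projection onto the line through $e_m$ that is orthogonal for the norm $\|x\|_H^2=x^\top Hx$. The error $d=\theta-\zeta$ becomes
$$d^+=(I-\Pi)d+\big((1-\omega)\Pi d+b\,e_m\big),\qquad b=-\omega H_{mm}^{-1}\partial_mF(\zeta)-\Delta\zeta_m .$$
The two summands are $H$-orthogonal and $|b|\le C$. By convexity of the squared norm,
$$\|d^+\|_H^2\le\|(I-\Pi)d\|_H^2+(1-\omega)\|\Pi d\|_H^2+H_{mm}b^2/\omega\le\|d\|_H^2+C .$$
Summing over the rounds proves (ii). $\blacksquare$

### A.5 Proof of Theorem 1: Sharp threshold

(a) By (1), the sum in Proposition 1 is at most $4L\sum_tP_t$. Therefore
$$F(\theta^0)-F^*\le\frac{\|\nabla F(\theta^0)\|^2}{2\mu}\le CB^\beta\sum_tP_t,$$
which is the claimed contraction.

(b) The seminorms of a fixed hold pair are continuous in $\beta$. So there are $\beta<\beta_1<\beta_2<1$ with $\rho(\beta_2)<\lambda$. By Proposition 3, we can fix a large $n$ and a relay with $G^2\ge n^{1+\beta_1}$. Stack $J$ copies of it, which gives $M=O(J)$ clients.

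By Proposition 4(i), one endpoint of $[0,n^J]$ has $\|\bar g\|\ge cG^J$. Start there and walk to the other endpoint and back, repeatedly. A round trip leaves every integer point at least once, so it is an epoch. It has at most $2Mn^J$ rounds.

After $k$ epochs, Proposition 4(ii) gives $\|\theta-\theta^0\|^2\le CkJn^J$. Halving the excess loss requires
$$\|\theta-\theta^0\|_H\ge(1-2^{-1/2})\|\theta^0-\theta^*\|_H\ge cG^J.$$
Hence $k\ge cn^{\beta_1J}/J$.

For large $B$, take the largest $J$ with $2Mn^J\le B$. Then $M=O(\log B)$ and $n^J\ge cB/\log B$. Thus $E(\kappa,B)\ge cB^{\beta_1}/\log^2B$, which proves (b). $\blacksquare$

### A.6 Proof of Theorem 2: Size of the threshold

Let $\operatorname{dev}_Iw$ be the maximum distance on $I$ between $w$ and its affine interpolant at the endpoints of $I$. Put
$$K=\frac{\sqrt{2^{1-\beta}-1}}{2(1-2^{-\beta/2})}=O\Big(\frac{\sqrt{1-\beta}}\beta\Big).$$

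**Lemma 1.** Every real path satisfies $\int(\operatorname{dev}_Iw)^2d\nu\le K^2[w]^2$.

*Proof.* Replacing $I$ by a specified dyadic subinterval of depth $l$ multiplies a $\nu$-integral by $2^{-(1+\beta)l}$. Let $I',I''$ be the halves of $I$, and let $\delta_I=|\Delta_{I'}w-\Delta_{I''}w|$. The identity $\delta_I^2=2(\Delta_{I'}w)^2+2(\Delta_{I''}w)^2-(\Delta_Iw)^2$ gives
$$\int\delta_I^2\,d\nu=(2^{1-\beta}-1)[w]^2.$$
The dyadic interpolants of $w$ on $I$ at depths $l$ and $l+1$ differ by at most $\frac12(\sum_Y\delta_Y^2)^{1/2}$, where $Y$ ranges over the $2^l$ subintervals of depth $l$. This bound has $L^2(\nu)$ norm $\frac12\,2^{-\beta l/2}\sqrt{2^{1-\beta}-1}\,[w]$. Sum over $l\ge0$. $\square$

**Lemma 2.** Let $(u_i),(v_i)$ be real sequences on $\mathbb Z$ that are eventually constant in each direction. Put $p_i=u_{i+1}-u_i$ and $a_k=(k-\frac12)^{-2}-(k+\frac12)^{-2}$. Then
$$\sum_{j<l}a_{l-j}(u_l-u_j)(v_l-v_j)\le\frac\pi2\sum_i\big(p_i^2+(v_{i+1}-v_i)^2\big)+\frac{\pi^2}2\sum_i|p_i|\big(|v_i|+|v_{i+1}|\big).$$

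*Proof.* Expand $u_l-u_j=\sum_{j\le i<l}p_i$ and sum the telescoping weights. The left side equals
$$\sum_ip_i\sum_j\frac{\operatorname{sign}(j-i-\frac12)\,v_j}{(j-i-\frac12)^2}\ \le\ \sum_i|p_i|\sum_j\frac{|v_j|}{(j-i-\frac12)^2}.$$
Write the last inner sum as $\frac{\pi^2}2(|v_i|+|v_{i+1}|)+R_i$. For $|\xi|\le\pi$, the Fourier series of the triangle wave gives
$$\sum_j\frac{e^{i(j-1/2)\xi}}{(j-\frac12)^2}=\pi(\pi-|\xi|).$$
In particular, the kernel defining $R$ sums to zero. Summation by parts expresses $R$ as a convolution of the increments of $|v|$. Its Fourier multiplier has modulus
$$\pi\,\frac{|2y-\pi(1-\cos y)|}{2\sin y},\qquad y=|\xi|/2\in(0,\pi/2].$$
We claim that $0\le2y-\pi(1-\cos y)\le2\sin y$. The first inequality follows from concavity, since the expression vanishes at $0$ and $\pi/2$. The second follows by differentiation from $2(1-\cos y)\le\pi\sin y$.

Hence $\sum_iR_i^2\le\pi^2\sum_i(v_{i+1}-v_i)^2$. The inequality $|p_i|R_i\le\frac\pi2p_i^2+\frac1{2\pi}R_i^2$ finishes the proof. $\square$

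Now let $(u,v)$ be a hold pair and $I=[x,x+r]$. If $v$ has no zero in $I$, then $\Delta_Iu=0$. Otherwise, let $x'$ and $x''$ be its first and last zeros in $I$. The hold condition gives
$$\Delta_Iu=u(x'')-u(x')=(u-v)(x'')-(u-v)(x').\tag{11}$$

**Lower bound for small $\beta$.** By (11), $|\Delta_Iu|\le|\Delta_I(u-v)|+2\operatorname{dev}_I(u-v)$ for every $I$. Lemma 1 gives $[u]\le(1+2K)[u-v]$. Thus
$$[u+v]\le2[u]+[u-v]\le(3+4K)[u-v],$$
and $\rho(\beta)\ge1/(3+4K)\ge c\beta$.

**Lower bound for $\beta$ near $1$.** Let $\gamma=(x''-x')/r$. Comparing $u$ and $v$ with their affine interpolants, and using (11), gives
$$(1-\gamma)|\Delta_Iu|\le2\operatorname{dev}_Iu,\qquad|v(x)|+|v(x+r)|\le(1-\gamma)|\Delta_Iv|+2\operatorname{dev}_Iv .$$
Therefore
$$|\Delta_Iu|\big(|v(x)|+|v(x+r)|\big)\le2|\Delta_Iv|\operatorname{dev}_Iu+2|\Delta_Iu|\operatorname{dev}_Iv .$$
This also holds when $v$ has no zero in $I$. By Lemma 1, the $\nu$-integral of the left side is at most $4K[u][v]\le2K([u]^2+[v]^2)$.

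Apply Lemma 2 to the samples $u(x+ir)$ and $v(x+ir)$. Integrate over $x\in[0,r)$ and then against $r^{-2-\beta}dr$. This gives
$$\Big(\sum_{k\ge1}a_kk^{1+\beta}\Big)[u,v]\le\Big(\frac\pi2+\pi^2K\Big)\big([u]^2+[v]^2\big).$$
The series converges, which also justifies exchanging it with the integrals. Since $a_k\ge2k^{-3}$, its sum is at least $2/(1-\beta)$. Hence
$$2[u,v]\le\eta\big([u]^2+[v]^2\big),\qquad\eta=(1-\beta)\Big(\frac\pi2+\pi^2K\Big).$$
If $\eta<1$, then
$$\frac{[u-v]^2}{[u+v]^2}\ge\frac{1-\eta}{1+\eta}\ge(1-\eta)^2 .$$
So $\rho(\beta)\ge1-\eta$ in all cases. This is the claimed bound for $\beta\ge\frac12$. For $\beta<\frac12$, the claimed bound is negative once $C$ is large enough.

**Upper bound.** For $h>\beta/2$, let $u(t)=t^he^{-t}$ for $t>0$ and $u(t)=0$ otherwise. Let $v(t)=-u(-t)$. The transform $\hat u$ is a positive multiple of $(1+i\xi)^{-1-h}$, and
$$\frac{[u-v]^2}{[u+v]^2}=\frac{\int(\operatorname{Re}\hat u)^2|\xi|^{1+\beta}d\xi}{\int(\operatorname{Im}\hat u)^2|\xi|^{1+\beta}d\xi}.$$
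Both integrals are finite. As $h\downarrow\beta/2$ they diverge, while their restrictions to any bounded interval stay bounded. The argument of $\hat u$ tends to $\mp\pi(1+h)/2$ as $\xi\to\pm\infty$, uniformly for bounded $h$. The ratio therefore tends to $\tan^2(\pi\beta/4)$.

It remains to replace $(u,v)$ by a hold pair. The function $u$ belongs to the Sobolev space $H^{(1+\beta)/2}(\mathbb R)$. Translate it slightly to the right, mollify, cut off, and interpolate on a fine uniform grid through $0$. This approximates $u$ in that space by piecewise linear functions with compact support in $[0,\infty)$. Define $v$ by reflection as before. Dilation preserves the ratio, so we may take the grid to be $\mathbb Z$. The resulting pairs are hold pairs, and thus $\rho(\beta)\le\tan(\pi\beta/4)$. $\blacksquare$

### A.7 Proof of Corollary 1: Delay exponent

By Theorem 1, $\lambda<\rho(\beta)$ implies $\beta_+\le\beta$, and $\lambda>\rho(\beta)$ implies $\beta_-\ge\beta$. If $\beta_-<\beta_+$, then $\lambda=\rho(\beta)$ for some rational $\beta$. This can happen for only countably many $\kappa$.

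The upper bound in Theorem 2 gives
$$\beta_-\ge\frac4\pi\arctan\lambda=1-\frac4\pi\arctan\kappa^{-1/2}.$$
The first lower bound gives $\beta_+\le\lambda/c=O(\kappa-1)$. The second shows that $\rho(\beta)\to1$ as $\beta\to1$, so $\beta_+<1$. Since $1-\lambda=2/(\sqrt\kappa+1)$, it also gives $\lambda<\rho(\beta)$ for
$$\beta=1-\frac4{\pi\sqrt\kappa}+C'\kappa^{-3/4},$$
when $C'$ is a large absolute constant and $\kappa$ is large enough. $\blacksquare$

### A.8 Proof of Theorem 3: More work can lead to almost no reward

**The instance.** Let $\eta=\epsilon/4$ and $\kappa=1+\eta$. By Theorem 2, some $\beta>0$ has $\rho(\beta)<\lambda$. Proposition 3 then gives a relay of some length $n$ with $G^2\ge2n$.

For an integer $\ell$, we build one more relay, of length $\ell+1$ and gain $0$. It consists of $\mathcal H_{\ell+1}$ and the twins of $w_1,\dots,w_\ell$, where $w_k(t)=\frac\lambda2\operatorname{sign}(t-k)$ at the integers. By (7), these twins have $Q\ge-\frac{\lambda^2}2D$. By (8), the union is a relay.

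Stack $J$ copies of the first relay and put the new one on top, where its amplitude is $\alpha=G^J$. Let $R$ be the clients with tracks $((w_k)_+,(w_k)_-)$, and let $R'$ be their twins. With $A=\lambda\alpha\sqrt\ell/2$, we have
$$\|\bar g_R(0)\|=\|\bar g_{R'}(n_*)\|=A,\qquad\bar g_{R'}(0)=0,\qquad\bar g_R(n_*)=0.$$

At time $0$, the squared gradients in $\mathcal H_{\ell+1}$ sum to $\alpha^2/4$. The lower relays and the driver contribute a geometric sum of at most $C\alpha^2$, with $C$ independent of $\ell$ and $J$. We can therefore fix $\ell$ so large that $\|\bar g_{R^c}(0)\|\le\eta A$ for every $J$. Translate so that $\bar\theta(0)=0$. Then
$$\frac{A^2}{2L}\le V\le\frac{(1+\eta^2)A^2}{2\mu}.\tag{12}$$

**The schedule.** Walk from $0$ to $n_*=(\ell+1)n^J$. Next, use zero steps to activate each client in $R$ a further $\lceil2n_*/\epsilon\rceil$ times. Finish with one round in which exactly $R'$ is active. A client outside $R$ is active at most $n_*+1$ times, which proves claim 2.

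For fixed $\ell$ and $\epsilon$, the number of rounds is $O(Jn^J)=o(\alpha^2)$. By Proposition 4(ii), for large $J$ we have $\|\nabla_{R'}F\|\ge(1-\eta)A$ before the last round. By (1) and (12), this round lowers the loss by at least
$$\frac{(1-\eta)^2}{\kappa(1+\eta^2)}\,V\ge(1-\eta)^4V\ge(1-\epsilon)V.$$
The earlier decreases are nonnegative, and together with the final excess loss they sum to at most $\epsilon V$. Each earlier round has a single active client, and $R$ receives nothing in the last round. This proves claims 3 and 4.

**The retraining values.** For a coalition $S$, let $\theta^S$ be its retrained model. Put
$$r=\bar g(0)+(H-I)\theta^S,\qquad d_m(S)=U(S\cup\{m\})-U(S\setminus\{m\}).$$
If $m\notin S$, then $r_m=\partial_mF(\theta^S)$, and strong convexity on the coordinates $S\cup\{m\}$ gives $d_m(S)\le r_m^2/(2\mu)$. If $m\in S$, then $r_m=-\theta^S_m$, and resetting that coordinate to $0$ gives $d_m(S)\le Lr_m^2/2$. These two bounds coincide because $\mu L=1$.

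We have $\|\theta^S\|\le L\|\bar g(0)\|\le2LA$ and $\|H-I\|\le L-1$. Since $L(L-1)\le\kappa-1=\eta$, it follows that $\|r_{R^c}\|\le3\eta A$. By (12), every $S$ satisfies
$$\sum_{m\notin R}d_m(S)\le\frac92L\eta^2A^2\le9\kappa\eta^2V\le\epsilon V.$$
The Shapley value of $m$ equals $\int_0^1\mathbb E\,d_m(S_p)\,dp$, where $S_p$ contains each client independently with probability $p$ (Owen, 1972). So the values outside $R$ sum to at most $\epsilon V$. All values sum to $V$, which proves claim 1. $\blacksquare$
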